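# Pointwise mollified derivatives, Taylor's formula and optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mollified derivatives of a function $f$ at a point $\xi$ are usually built from the averaged functions $f_\epsilon$ along all sequences tending to $\xi$. For smooth radially nonincreasing mollifiers with a nondegenerate peak, such as the standard one, we prove that the remainder in Taylor's formula requires much less. If $f$ is continuous, the Hessians of $f_\epsilon$ at fixed points $\xi$ suffice. If $f$ is locally bounded and strongly semicontinuous, the points within distance $a\epsilon$ of $\xi$ suffice for every $a>0$, while $a=0$ can fail. Here $\xi$ ranges over an arbitrarily small neighborhood of the segment. When the resulting upper derivative is nowhere $+\infty$ and has locally integrable positive part, an integral remainder is obtained on almost every segment of the given direction and length. Necessary and sufficient optimality conditions follow.

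**Keywords:** Mollifiers, Taylor's formula, Strong semicontinuity, Superharmonic functions, Optimization.

## 1 Introduction

This paper sharpens the Taylor formula proved by Crespi, La Torre and Rocca [5, Theorem 4] within the mollifier approach of Ermoliev, Norkin and Wets [7]. That formula applies to discontinuous functions and is the basis of the second-order optimality conditions in [5]. Its remainder involves the Hessians of the mollified functions along all sequences converging to a point, however slowly. It therefore records the worst behavior of $f$ nearby, and it can be infinite where $f$ has a second-order expansion.

Other nonsmooth Taylor formulas are due to Hiriart-Urruty, Strodiot and Nguyen [9], Cominetti and Correa [4], and Jeyakumar and Luc [11]. The recent works of An and Tuyen [1] and of Huyen, Jiao and Tuyen [10] rely on a formula of Feng and Li for $C^{1,1}$ functions, written with the limiting second-order subdifferential (see [1, Theorem 2.7]). For $C^{1,1}$ functions, the upper estimates in [1], [5] and [9] all reduce to the same derivative of Clarke type.

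We ask whether the moving points are needed. Using a radial mollifier of radius $\epsilon$ as in Definition 3 below, we evaluate the derivatives of $f_\epsilon$ only within distance $a\epsilon$ of the point. We prove Taylor's formula:

- with $a=0$, for continuous functions;
- with any $a>0$, for locally bounded strongly semicontinuous functions;
- with $a\ge1$, for all locally integrable strongly semicontinuous functions.

The remainder is a supremum over an arbitrary neighborhood of the segment, and the formula of [5] follows. Under finiteness and integrability assumptions we also obtain an integral remainder on almost every segment, which can be finite when the derivative of [5] is infinite. Examples show that $a=0$ fails across jumps and that the neighborhood cannot always be reduced to the segment.

The closest precedents come from uniqueness theory. They are the theorems of Schwarz, de la Vallée-Poussin and Rajchman (see [14, Chapter IX]), and the results of Shapiro [12] and Dahlberg [6] for the heat and Poisson kernels in one boundary variable. From this tradition we borrow the scheme of inverting the Laplacian, applying Baire's theorem and proving semicontinuity of the potential. Bourgain [3] uses such a scheme in several variables. Vindas and Estrada [13] characterize positive measures through the nontangential behavior of regularizations. Our case $a\ge 1$ is elementary and close to their work. The contribution of this paper is the range $0\le a<1$, for compactly supported kernels in every dimension, which to our knowledge is new.

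Section 2 collects the definitions and the properties of the kernel. Section 3 contains a comparison theorem, Taylor's formula and the counterexamples. Sections 4 and 5 give the applications to unconstrained and constrained problems.

## 2 Preliminaries

All functions $f:\mathbb R^m\to\mathbb R$ are locally integrable. Further hypotheses on them are needed only on the open set under consideration. We write $B(x,r)$ for an open ball and $\partial_d^kf$ for the $k$-th distributional derivative in the direction $d$. Throughout, $k\in\{1,2\}$ and $d\ne0$.

**Definition 1 ([7]).** A function $f$ is *strongly lower semicontinuous* (s.l.s.c.) if it is lower semicontinuous and every $x$ is a limit of continuity points $z_j$ of $f$ with $f(z_j)\to f(x)$. It is *strongly upper semicontinuous* (s.u.s.c.) if $-f$ is s.l.s.c.

**Definition 2 ([5, 7]).** Let $\varphi_n$ be $C^k$ probability densities whose supports shrink to the origin. The *upper mollified derivative* of order $k$ is
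$$\mathcal D^kf(x;d):=\sup_{x_n\to x}\ \limsup_{n\to\infty}\ \partial_d^k(f*\varphi_n)(x_n).$$

The sequence $\varphi_n$ can be left out of the notation, for the following reason.

**Proposition 1.** *We have*
$$\mathcal D^kf(x;d)=\inf\{M\in\mathbb R:\ \partial_d^kf\le M\text{ in a neighborhood of }x\}.$$
*In particular, $\mathcal D^kf(\cdot\,;d)$ is upper semicontinuous and independent of the mollifiers.*

**Proof:** If $\partial_d^kf\le M$ near $x$, the same bound holds for $f*\varphi_n$ on a smaller neighborhood for large $n$. Hence $\mathcal D^kf(x;d)\le M$.

Conversely, let $\mathcal D^kf(x;d)<M$. Then $\partial_d^k(f*\varphi_n)<M$ on a fixed ball around $x$ for all large $n$. Otherwise there would be indices $n_j\uparrow\infty$ and points $x_{n_j}\to x$ violating this inequality, against Definition 2. Letting $n\to\infty$ gives $\partial_d^kf\le M$ on that ball. □

**Definition 3.** A *bell-shaped mollifier* is a probability density $\psi(z)=p(|z|^2)$, where $p\in C^\infty([0,\infty))$ is nonincreasing, vanishes on $[1,\infty)$ and satisfies $p'(0)<0$.

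The standard mollifier, with $p(s)=C\exp(1/(s-1))$ for $s<1$, is bell-shaped. From now on we fix a bell-shaped $\psi$. For kernels, a subscript denotes the scaling $\psi_\epsilon=\epsilon^{-m}\psi(\cdot/\epsilon)$. For the functions and distributions being mollified, we write $f_\epsilon=f*\psi_\epsilon$.

A second kernel will be useful. Put $\chi(z)=-2p'(|z|^2)/\kappa$, with $\kappa>0$ chosen so that $\int\chi=1$. For a function or a measure $G$, set
$$U_G(y,\epsilon):=(G*\chi_\epsilon)(y).$$

**Proposition 2.** *The following identity holds:*
$$\partial_\epsilon U_G(y,\epsilon)=\kappa^{-1}\epsilon\,(\Delta G*\psi_\epsilon)(y).\tag{1}$$
*Moreover, there are constants $b\in(0,1)$, $R>1$ and $C>0$ such that, for every nonnegative Radon measure $G$,*
$$G(B(y,b\epsilon))\le C\epsilon^mU_G(y,\epsilon),\tag{2}$$
$$U_G(x,\epsilon)\le C\,U_G(y,R\epsilon)\quad\text{if }|x-y|\le\epsilon.\tag{3}$$

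**Proof:** Since $\nabla\psi=-\kappa z\chi$, we have
$$\partial_\epsilon\chi_\epsilon=-\epsilon^{-1}(\operatorname{div}(z\chi))_\epsilon=\kappa^{-1}\epsilon\,\Delta(\psi_\epsilon),$$
which gives (1). The kernel $\chi$ is nonnegative and has a positive lower bound on some ball $B(0,b)$, which gives (2). Finally, $\chi$ is bounded and $B(x,\epsilon)\subset B(y,2\epsilon)$. Thus (3) follows from (2) with $R=2/b$, after enlarging $C$. □

## 3 Pointwise mollified derivatives

**Definition 4.** Let $a\ge0$. The *upper pointwise mollified derivative* of order $k$ and aperture $a$ is
$$\overline D^k_af(x;d):=\limsup_{\epsilon\downarrow0}\ \sup_{|y-x|\le a\epsilon}\partial_d^kf_\epsilon(y).$$
The *lower* derivative is $\underline D^k_af:=-\overline D^k_a(-f)$.

The upper limit is taken over all radii $\epsilon$. For $a=0$ the point does not move:
$$\overline D^2_0f(x;d)=\limsup_{\epsilon\downarrow0}\ d^\top Hf_\epsilon(x)d,$$
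where $Hf_\epsilon$ is the Hessian matrix.

The function $\overline D^k_af(\cdot\,;d)$ is Borel, being a decreasing limit of lower semicontinuous functions. By Proposition 1,
$$\overline D^k_0f\le\overline D^k_af\le\mathcal D^kf.\tag{4}$$

**Remark 1.** If $f(y)=P(y)+o(|y-x|^2)$ for a quadratic polynomial $P$, then $\overline D^2_af(x;d)=\underline D^2_af(x;d)=\partial_d^2P$ for every $a$. Indeed, the error is $o(\epsilon^2)$ on $B(x,(1+a)\epsilon)$, while $\|\partial_d^2\psi_\epsilon\|_{L^1}=O(\epsilon^{-2})$.

We say that $f$ is *continuous along $d$* if $f(\cdot+sd)\to f$ locally uniformly as $s\to0$. Every continuous function has this property, but it also allows jumps across hyperplanes parallel to $d$.

**Definition 5.** The aperture $a$ is *admissible of order $k$* for $(f,d)$ in each of the following cases:

- (A) $a\ge1$;
- (B) $0<a<1$ and $f$ is locally bounded;
- (C) $a=0$, $f$ is locally bounded and, if $k=2$, $f$ is continuous along $d$.

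The next lemma allows an arbitrarily small aperture to detect jumps.

**Lemma 1.** *Let $a>0$ and $A\ge0$, and let $\rho:\mathbb R^m\to[0,\infty)$ be 1-Lipschitz. Let $G$ be a nonnegative Radon measure on $\mathbb R^m$ such that:*

*i) $\epsilon\,\partial_\epsilon U_G(y,\epsilon)\le A$ for all $y$ and all $\epsilon>0$;*

*ii) $\partial_\epsilon U_G(y,\epsilon)\le0$ whenever $\epsilon<\rho(y)$ or $\rho(y)<a\epsilon$.*

*If $G$ vanishes on a nonempty open set, then $G=0$.*

**Proof:** By (3), every nonnegative measure satisfying i) has the following property:
$$G(B(y,\epsilon))=0,\quad |x-y|\le\epsilon\quad\Longrightarrow\quad U_G(x,\epsilon)\le CA\log R.\tag{5}$$

Suppose $G\ne0$. There is an open ball of $G$-measure zero whose boundary meets the support of $G$. Choose coordinates so that this ball is $B(-re_1,r)$ and $0\in\operatorname{supp}G$. By (2), $U_G(0,\epsilon)>0$ for every $\epsilon$.

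We claim that $\rho(0)=0$. Otherwise, take $y$ in the ball with $\rho(y)>\rho(0)/2$. The nonnegative function $U_G(y,\cdot)$ vanishes for small $\epsilon$ and is nonincreasing on $(0,\rho(y))$. Hence $U_G(y,\rho(0)/2)=0$, and letting $y\to0$ gives a contradiction.

Therefore $\rho(y)\le|y|$, and
$$\partial_\epsilon U_G(y,\epsilon)\le0\quad\text{for }|y|<a\epsilon.\tag{6}$$
By (6), and by (5) with $y=-\epsilon e_1$, the quantity $U_G(0,\epsilon)$ increases to a limit $\theta\in(0,\infty)$ as $\epsilon\downarrow0$.

Define the dilated measures $G^t(Z)=t^{-m}G(tZ)$, so that $U_{G^t}(y,\epsilon)=U_G(ty,t\epsilon)$. By (2),
$$G^t(B(0,b\epsilon))\le C\theta\epsilon^m\qquad\text{for all }t,\epsilon>0.$$
Hence a subsequence of the averages
$$\frac1n\int_n^{2n}G^{\exp(-s)}\,ds$$
converges vaguely to a nonnegative measure $\mu$. A fixed dilation changes the $n$-th average by a measure of local total variation $O(1/n)$, so $\mu^t=\mu$ for every $t>0$. Moreover, $\mu$ satisfies i) and (6), vanishes on $\{z_1<0\}$, and has $U_\mu(0,1)=\theta$.

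Applying (5) and (2) to $\mu$, we see that balls of radius $\epsilon$ centered on $\{z_1=0\}$ have measure $O(\epsilon^m)$, uniformly in the center. This hyperplane therefore has $\mu$-measure zero. By dilation invariance, in polar coordinates $z=s\omega$ we have
$$d\mu=s^{m-1}ds\,d\nu(\omega),$$
where $\nu$ is a nonzero finite measure carried by the open hemisphere $\{\omega_1>0\}$.

For $|y|<a$ and $\epsilon\ge1$, property (6) gives
$$U_\mu(y,1)\ge U_\mu(y,\epsilon)=U_\mu(y/\epsilon,1).$$
Letting $\epsilon\to\infty$ shows that $U_\mu(\cdot,1)$ has a local minimum at $0$. On the other hand, writing $\chi(z)=\bar\chi(|z|)$,
$$\partial_{y_1}U_\mu(0,1)=\Big(\int\omega_1\,d\nu\Big)\Big(-\int_0^\infty\bar\chi'(s)s^{m-1}ds\Big).$$
The second factor equals $\bar\chi(0)$ if $m=1$, and $(m-1)\int_0^\infty\bar\chi(s)s^{m-2}ds$ if $m\ge2$. Both factors are positive, which is a contradiction. □

We can now pass from pointwise information to an inequality between distributions.

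**Theorem 1 (Comparison theorem).** *Let $\Omega$ be open, let $a$ be admissible of order $k$ for $(f,d)$, and put $h=\overline D^k_af(\cdot\,;d)$. Assume that $h<+\infty$ everywhere in $\Omega$ and that $h^+=\max\{h,0\}$ belongs to $L^1_{\rm loc}(\Omega)$. Then $h\in L^1_{\rm loc}(\Omega)$ and*
$$\partial_d^kf\le h\quad\text{in }\Omega.$$

**Proof:** We begin with an observation. Suppose that, on some open set, $\partial_d^kf$ is bounded above by a locally integrable function. There we can write $\partial_d^kf=g\,dx-\sigma$, with $g$ locally integrable and $\sigma$ a nonnegative singular measure. By Lebesgue's differentiation theorem for measures, for almost every $x$ we have $\partial_d^kf_\epsilon(y)\to g(x)$ as $\epsilon\downarrow0$ with $|y-x|\le a\epsilon$. Thus $h=g$ almost everywhere, and the conclusion holds on that open set.

Let $E$ be the complement in $\Omega$ of the largest open set on which $\partial_d^kf\le h^+$. By the observation, it suffices to prove that $E$ is empty. Suppose that it is not.

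*Step 1: localization.* The relatively closed sets
$$\{x\in E:\ \partial_d^kf_\epsilon(x+\epsilon w)\le N\ \text{ for all }0<\epsilon<1/N,\ |w|\le a\},\qquad N=1,2,\dots,$$
cover $E$. By Baire's theorem, there are $N$, $\bar x\in E$ and $r>0$ such that $\overline B(\bar x,4r)\subset\Omega$ and the $N$-th set contains $E_0:=E\cap\overline B(\bar x,4r)$. Put
$$B=B(\bar x,r),\qquad \epsilon_0=\min\{r,1/N\},\qquad\rho=\operatorname{dist}(\cdot,E_0),\qquad T=\partial_d^kf-N-h^+.$$
For $y\in B$ and $0<\epsilon<\epsilon_0$ we have
$$T_\epsilon(y)\le0\quad\text{if }\epsilon<\rho(y)\ \text{ or }\ \rho(y)\le a\epsilon.\tag{7}$$
In the first case $\overline B(y,\epsilon)$ misses $E$. In the second case the choice of $N$ applies.

We shall prove that $T\le0$ in $B$. The initial observation then gives $\partial_d^kf\le h^+$ in $B$, contradicting $\bar x\in E$.

In case (A), the two alternatives in (7) cover every $y\in B$, and it is enough to let $\epsilon\downarrow0$. From now on we are in case (B) or (C).

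*Step 2: the potential.* Let $\tilde f$ be the product of $f$ and a smooth compactly supported cutoff equal to $1$ on $B(\bar x,4r)$. Let $\Phi$ be the usual fundamental solution of the Laplacian, with $\Delta\Phi=\delta$. Set
$$P=\partial_d^k(\Phi*\tilde f)-\frac N{2m}|\cdot|^2,\qquad S=-\Phi*(h^+\mathbf 1_{B(\bar x,4r)}),\qquad F=P+S.$$
These are locally integrable functions. For $P$, this follows from $\Phi*\tilde f\in W^{2,2}_{\rm loc}$ (see [8, Theorem 9.9]; the case $m=1$ is immediate). On $B(\bar x,4r)$ we have $\Delta F=T$.

By (1) and (7), for every $y\in B$ the function $U_F(y,\cdot)$ is nonincreasing near $0$. After changing $F$ on a null set, we may therefore assume that
$$F(y)=\lim_{\epsilon\downarrow0}U_F(y,\epsilon)\in(-\infty,+\infty],\qquad y\in B.$$
Then
$$F(y)\ge U_F(y,\epsilon)\quad\text{if }\epsilon<\epsilon_0\text{ and either }\epsilon\le\rho(y)\text{ or }y\in E.\tag{8}$$

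On $B\setminus E$, the function $F$ is locally an increasing limit of continuous functions, hence lower semicontinuous. To obtain lower semicontinuity on all of $B$, fix $x\in E\cap B$ and put
$$\beta=\sup_{s>0}\ \inf_{B(x,s)}F.$$
It suffices to prove that
$$\beta\ge U_F(x,\epsilon)\qquad\text{for every }\epsilon\in(0,\epsilon_0).\tag{9}$$
We may assume $\beta<+\infty$. Choose $y_j\to x$ with $F(y_j)\to\beta$. If infinitely many $y_j$ belong to $E$, then (9) follows from (8). We can thus assume that $\rho_j:=\rho(y_j)>0$. Note that $\rho_j\to0$.

*Step 3: proof of (9) in case (C).* We first show that
$$\epsilon\sup_{y\in B}|\nabla_yU_P(y,\epsilon)|\to0\qquad\text{as }\epsilon\downarrow0.\tag{10}$$
The quadratic part of $P$ contributes $O(\epsilon)$. The other part contributes $\epsilon^{2-k}\tilde f*K_\epsilon$, where $K=\partial_d^k\nabla(\Phi*\chi)$ is smooth and $K(z)=O((1+|z|)^{1-m-k})$.

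For $k=1$ this contribution is $O(\epsilon\log(1/\epsilon))$, since $\tilde f$ is bounded and compactly supported.

For $k=2$, write $K=\partial_dJ$ with $J(z)=O((1+|z|)^{-m})$. If $\zeta$ is a cutoff equal to $1$ near $0$, the compactly supported kernels $K^n=\partial_d(\zeta(\cdot/n)J)$ satisfy $\|K^n-K\|_{L^1}=O(1/n)$. Each $K^n$ has integral zero on every line parallel to $d$. Integrating along these lines and using continuity along $d$, we get $\tilde f*K^n_\epsilon\to0$ uniformly for each fixed $n$. Since $\tilde f$ is bounded, the same holds for $K$. This proves (10).

Let $x_j\in E_0$ satisfy $|x_j-y_j|=\rho_j$. Then $x_j\to x$. By (1) and the choice of $N$, for large $j$ both $U_P(x_j,\cdot)$ and $U_S(y_j,\cdot)$ are nonincreasing on $(0,\epsilon_0)$. For fixed $\epsilon$ and large $j$, (8) and (10) give
$$\begin{aligned}F(y_j)&\ge U_P(y_j,\rho_j)+U_S(y_j,\rho_j)\\&=U_P(x_j,\rho_j)+U_S(y_j,\rho_j)+o(1)\\&\ge U_P(x_j,\epsilon)+U_S(y_j,\epsilon)+o(1).\end{aligned}$$
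Passing to the limit gives (9).

*Step 4: proof of (9) in case (B).* Since $f$ is locally bounded and $T\le\partial_d^kf$, identity (1) gives a constant $A\ge0$ such that
$$\epsilon\,\partial_\epsilon U_F(y,\epsilon)\le A,\qquad y\in B,\quad 0<\epsilon<\epsilon_0.\tag{11}$$
By (7), the function $U_F(y,\cdot)$ can increase only between $\rho(y)$ and $\rho(y)/a$. Hence
$$F(y)\ge U_F(y,\epsilon_0/2)-A\log(1/a),$$
and $\beta$ is finite.

Let $\beta_j$ be the infimum of $F$ on $B(y_j,\sqrt{\rho_j})$. These balls shrink to $x$ and $\beta_j\le F(y_j)$, so $\beta_j\to\beta$. Consider the nonnegative functions
$$G_j(z)=F(y_j+\rho_jz)-\beta_j,\qquad |z|<\rho_j^{-1/2},$$
extended by zero. For fixed $(z,t)$ and large $j$,
$$U_{G_j}(z,t)=U_F(y_j+\rho_jz,\rho_jt)-\beta_j.$$
By (8), $U_{G_j}(0,1)\to0$. By (11), $U_{G_j}(0,t)\le A\log t+o(1)$ for each $t\ge1$. In view of (2), a subsequence of the measures $G_j\,dz$ converges vaguely to a nonnegative Radon measure $G$ that vanishes near $0$.

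The functions $z\mapsto\rho(y_j+\rho_jz)/\rho_j$ are 1-Lipschitz and equal to $1$ at $0$. Along a further subsequence they converge locally uniformly. By (1), (7) and (11), their limit and $G$ satisfy the hypotheses of Lemma 1. Hence $G=0$, and in particular
$$U_F(y_j,\rho_j/a)=\beta_j+U_{G_j}(0,1/a)\to\beta.$$
For fixed $\epsilon$ and large $j$, (7) gives $U_F(y_j,\epsilon)\le U_F(y_j,\rho_j/a)$. This proves (9).

*Step 5: conclusion.* We now know that $F$ is lower semicontinuous on $B$. Let $v$ be harmonic in a ball compactly contained in $B$ and continuous on its closure, with $v\le F$ on the boundary.

Suppose that $F-v$ has a negative minimum on the closed ball. Every minimum point is interior. Since $\chi$ is radial, convolution with $\chi_\epsilon$ preserves $v$. By (8) and the positivity of $\chi$ near $0$, the function $F-v$ equals its minimum almost everywhere near each minimum point. By lower semicontinuity it does so everywhere near that point. The set of minimum points is thus nonempty, open and compact in the open ball, which is impossible.

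Therefore $F$ is superharmonic. A superharmonic function has nonpositive distributional Laplacian [2], so $T=\Delta F\le0$ in $B$. □

**Corollary 1.** *If $a$ is admissible of order $k$ for $(f,d)$, then*
$$\mathcal D^kf(x;d)=\inf_{r>0}\ \sup_{\xi\in B(x,r)}\overline D^k_af(\xi;d).$$

**Proof:** The inequality $\ge$ follows from (4) and upper semicontinuity. The inequality $\le$ follows from Theorem 1 and Proposition 1. □

As the first-order term in Taylor's formula we use
$$\ell f(x;d):=\begin{cases}\liminf\limits_{\epsilon\downarrow0}\nabla f_\epsilon(x)^\top d,&\text{if $f$ is continuous at $x$},\\[1mm] \mathcal D^1f(x;d),&\text{otherwise}.\end{cases}$$
By (4), it never exceeds the term $\mathcal D^1f(x;d)$ used in [5].

**Theorem 2 (Pointwise mean value theorem and Taylor's formula).** *Let $f$ be s.l.s.c., let $t>0$, and let $\Omega$ be any open set containing $[x,x+td]$.*

*i) If $a$ is admissible of order one for $(f,d)$, then*
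$$f(x+td)-f(x)\le t\sup_{\xi\in\Omega}\overline D^1_af(\xi;d).$$

*ii) If $a$ is admissible of order two for $(f,d)$, then*
$$f(x+td)-f(x)\le t\,\ell f(x;d)+\frac{t^2}2\sup_{\xi\in\Omega}\overline D^2_af(\xi;d),\tag{12}$$
*where the right-hand side is read as $+\infty$ if the supremum is $+\infty$.*

*In either formula, if the derivative under the supremum is nowhere $+\infty$ in $\Omega$, the supremum can be replaced by the essential supremum.*

**Proof:** We prove ii). Let $M$ be the supremum, or the essential supremum under the additional assumption. We may suppose $M<+\infty$. By Theorem 1, $M$ is finite and $\partial_d^2f\le M$ in $\Omega$. For $z$ near $x$ and small $\epsilon$, the classical Taylor formula gives
$$f_\epsilon(z+td)-f_\epsilon(z)\le t\,\nabla f_\epsilon(z)^\top d+\frac{t^2}2M.$$
By lower semicontinuity, $\liminf_{\epsilon\downarrow0}f_\epsilon(z+td)\ge f(z+td)$. If $f$ is continuous at $z$, then $f_\epsilon(z)\to f(z)$, and so
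$$f(z+td)-f(z)\le t\,\ell f(z;d)+\frac{t^2}2M.\tag{13}$$

If $f$ is continuous at $x$, take $z=x$. Otherwise, apply (13) at the points $z_j$ of Definition 1. We have $\ell f(z_j;d)\le\mathcal D^1f(z_j;d)$. Upper semicontinuity of $\mathcal D^1f(\cdot\,;d)$ and lower semicontinuity of $f$ at $x+td$ then give (12).

Part i) follows by the same passages to the limit from $f_\epsilon(z+td)-f_\epsilon(z)\le tM$. □

**Remark 2.** Applying Theorem 2 to $-f$ gives the lower estimates for s.u.s.c. functions. To recover [5, Theorem 4], take $a=1$, use (4), and let $\Omega$ shrink to the segment. The upper semicontinuous function $\mathcal D^kf(\cdot\,;d)$ attains its maximum there. By Proposition 1, this covers every sequence of mollifiers allowed in [5].

By Corollary 1, the supremum in (12) tends to that maximum as $\Omega$ shrinks. The gain in this remainder is that a bound needs to be verified only for the pointwise derivative. The next result also reduces the value of the remainder.

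**Theorem 3 (Integral remainder).** *Let the hypotheses of Theorem 1 hold with $k=2$, and fix $t>0$. For almost every $x$ such that $[x,x+td]\subset\Omega$,*
$$f(x+td)-f(x)\le t\,\underline D^1_0f(x;d)+\int_0^t(t-s)\,\overline D^2_af(x+sd;d)\,ds.\tag{14}$$
*For these $x$, the integral is at most $\frac{t^2}2\overline D^2_af(\xi;d)$ for some $\xi$ in the open segment $(x,x+td)$.*

**Proof:** Call the integral $W(x)$. By Theorem 1 and Fubini's theorem, $W$ is locally integrable on the open set of points $x$ under consideration. For small $\epsilon$, we have $\partial_d^2f_\epsilon\le h_\epsilon$ on the segment, and hence
$$f_\epsilon(x+td)-f_\epsilon(x)\le t\,\nabla f_\epsilon(x)^\top d+W_\epsilon(x).$$
This gives (14) at the common Lebesgue points of $f$, $f(\cdot+td)$ and $W$. The last assertion holds because an integrable function cannot lie everywhere strictly below its weighted mean. □

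**Example 1.** On $\mathbb R$, let $f(x)=|x|^{7/2}\sin(1/x)$, with $f(0)=0$. For small $x\neq0$,
$$f''(x)=-|x|^{-1/2}\sin(1/x)+O(|x|^{1/2}).$$
Thus $\mathcal D^2f(0;1)=+\infty$, and the second-order formula of [5] gives no bound on any segment containing $0$. By Remark 1, $\overline D^2_0f(0;1)=0$, and $\overline D_0^2f(\cdot\,;1)=f''$ elsewhere. Theorem 3 applies, and (14) is an equality.

The remaining examples show the limits of Theorem 2.

**Example 2 (Jumps require a positive aperture).** Let $f$ be the indicator function of $\{x_1>0\}$, which is bounded and s.l.s.c. Off the hyperplane $\{x_1=0\}$ it is locally constant. On the hyperplane, $\partial_1^2f_\epsilon=0$ by symmetry. Hence $\overline D^2_0f(\cdot\,;e_1)\equiv0$, and (12) with $a=0$, $x=-e_1$, $d=e_1$, $t=2$ would read $1\le0$.

Consequently, in every dimension and for every bell-shaped mollifier, *formula (12) holds for all locally bounded s.l.s.c. functions if and only if $a>0$.*

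**Example 3 (The segment alone does not always suffice).** On $\mathbb R^2$, let $f(x)=(|x_1|-|x_2|^{1/3})^+$ and $d=e_1$. Near $(s,0)$ with $s\ne0$, we have $\partial_1^2f=0$. At the origin,
$$\int_{B(0,(1+a)\epsilon)}f=O(\epsilon^5),\qquad \|\partial_1^2\psi_\epsilon\|_\infty=O(\epsilon^{-4}).$$
So $\overline D^2_af(\cdot\,;e_1)$ vanishes on the whole $x_1$-axis, for every $a$. However, $f(e_1)-f(-e_1)=0$ and $\ell f(-e_1;e_1)=-1$. Thus $\Omega$ cannot be replaced by the segment in (12), and "almost every" cannot be replaced by "every" in Theorem 3.

**Example 4 (Symmetry of the kernel does not suffice).** Let $m=1$ and $f(x)=|x|^{1/2}$. Take a smooth even probability density $\varphi$ supported in $[-1,1]$ and vanishing near $0$. Then
$$\int|z|^{1/2}\varphi''(z)\,dz=-\frac14\int|z|^{-3/2}\varphi(z)\,dz<0.$$
The left-hand side stays negative if $\varphi$ is mixed with a small proportion of the standard mollifier. The resulting kernel is even and positive on $(-1,1)$, but it is not bell-shaped. With this kernel, $\overline D^2_af(\cdot\,;1)\le0$ everywhere for all small $a\ge0$. Formula (12) with $x=-1$, $d=1$, $t=2$ would give $0\le-1$.

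## 4 Unconstrained Optimization

Consider the problem
$$P_1)\qquad\min_{x\in\mathbb R^m}f(x).$$
The necessary conditions will take the following form.

**Definition 6.** The function $f$ satisfies *condition $(N_a)$* at $(x_0,d)$ if, for every $\eta>0$ and every open neighborhood $\Omega$ of $x_0$, the set
$$\{\xi\in\Omega:\ \overline D^2_af(\xi;d)>-\eta\}$$
has positive measure or contains a point where this derivative is $+\infty$.

**Theorem 4.** *Let $f$ be s.l.s.c., let $x_0$ be a local solution of $P_1)$, and let $a$ be admissible of order two for $(f,d)$. If $\ell f(x_0;d)\le0$, or if $f$ is continuous at $x_0$, then $(N_a)$ holds at $(x_0,d)$.*

**Proof:** Suppose that $\ell f(x_0;d)\le0$ and that $(N_a)$ fails for some $\eta$ and $\Omega$. Theorem 2, with the essential supremum, gives
$$f(x_0+td)-f(x_0)\le-\eta t^2/2$$
for all small $t>0$. This contradicts minimality.

If $f$ is continuous at $x_0$, at least one of $\ell f(x_0;d)$ and $\ell f(x_0;-d)$ is nonpositive. Neither admissibility nor $(N_a)$ changes when $d$ is replaced by $-d$, so the first case applies. □

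**Remark 3.** The nearby points in $(N_a)$ are needed. The function
$$f(x)=(|x_2|-x_1^2)^+=|x_2|-x_1^2+(x_1^2-|x_2|)^+$$
has a minimum at $0$. The last term is negligible by the estimate of Example 3, so $\overline D^2_af(0;e_1)=-2$ for every $a$.

**Definition 7.** Let $|d|=1$. The function $f$ satisfies *condition $(S_a)$* at $(x_0,d)$ if there are $c,r>0$ and an open neighborhood $V$ of $d$ in the unit sphere such that one of the following holds:

i) $\underline D^1_af(x;v)\ge c$ for all $x\in B(x_0,r)$ and $v\in V$;

ii) $\overline D^1_0f(x_0;v)\ge0$ and $\underline D^2_af(x;v)\ge c$ for all $x\in B(x_0,r)$ and $v\in V$.

**Theorem 5.** *Let $f$ be s.u.s.c. and continuous at $x_0$, and let $a$ be admissible of order two for $f$ in every direction. If $(S_a)$ holds at $(x_0,d)$ for every unit vector $d$, then there is $\gamma>0$ such that*
$$f(x)\ge f(x_0)+\gamma|x-x_0|^2\quad\text{for all $x$ near }x_0.$$

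**Proof:** The aperture is also admissible of order one. Apply Theorem 2 to $-f$. For $v\in V$ and $0<t<r$, the difference $f(x_0+tv)-f(x_0)$ is at least $ct$ in case i) and at least $ct^2/2$ in case ii). In both cases,
$$f(x_0+tv)-f(x_0)\ge ct^2/2,\qquad v\in V,\quad 0<t<\min\{r,1\}.\tag{15}$$
Finitely many of the sets $V$ cover the unit sphere, and the conclusion follows. □

For instance, $f(x)=|x|^2+|x_2|$ on $\mathbb R^2$ satisfies $(S_0)$ at the origin in every direction, since $\nabla f_\epsilon(0)=0$ and $Hf_\epsilon\ge2I$. The first-order lower derivative used in [5] equals $-|d_2|$. Neither alternative of [5, Theorem 7] therefore covers the directions with $d_2\ne0$.

## 5 Constrained Optimization

We turn to the problem
$$P_2)\qquad\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,q,$$
with feasible set $\Gamma$. Let $x_0\in\Gamma$ and $I=\{i:g_i(x_0)=0\}$. Given $\tau\ge0$ and $\lambda_i\ge0$ for $i\in I$, put
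$$L=\tau f+\sum_{i\in I}\lambda_ig_i,\qquad\Gamma(\lambda)=\Big\{x\in\Gamma:\ \sum_{i\in I}\lambda_ig_i(x)=0\Big\}.$$

**Theorem 6.** *Let $x_0$ be a local solution of $P_2)$, let $L$ be s.l.s.c., and let $a$ be admissible of order two for $(L,d)$. Suppose that $x_0+td\in\Gamma(\lambda)$ for all small $t>0$ and that $\ell L(x_0;d)\le0$. Then $L$ satisfies $(N_a)$ at $(x_0,d)$.*

**Proof:** For small $t>0$,
$$L(x_0+td)-L(x_0)=\tau\big(f(x_0+td)-f(x_0)\big)\ge0.$$
If $(N_a)$ failed, Theorem 2 would bound the left-hand side above by $-\eta t^2/2$ for some $\eta>0$. □

**Remark 4.** Under the hypotheses of [5, Theorem 11], one can always take $a=0$. There $f$ and the active $g_i$ are s.l.s.c. and have finite first-order upper mollified derivatives at $x_0$ in every direction. By Proposition 1, their distributional gradients are bounded near $x_0$. Each of them thus agrees almost everywhere near $x_0$ with a Lipschitz function. The agreement extends to the continuity points and then, by Definition 1, to all points.

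For the directions considered in that theorem,
$$\ell L(x_0;d)\le\tau\mathcal D^1f(x_0;d)+\sum_{i\in I}\lambda_i\mathcal D^1g_i(x_0;d)=0.$$
Hence $(N_0)$ holds, and Corollary 1 gives $\mathcal D^2L(x_0;d)\ge0$. Subadditivity then yields the conclusion of [5, Theorem 11],
$$\tau\mathcal D^2f(x_0;d)+\sum_{i\in I}\lambda_i\mathcal D^2g_i(x_0;d)\ge0,$$
whenever this sum is defined.

In the last result, $T(\Gamma,x_0)$ is the Bouligand tangent cone, that is, the set of limits of $(x_j-x_0)/t_j$ with $x_j\in\Gamma$ and $t_j\downarrow0$.

**Theorem 7.** *Let $\tau=1$. Assume that $L$ is s.u.s.c. and continuous at $x_0$, and that $a$ is admissible of order two for $L$ in every direction. If $L$ satisfies $(S_a)$ at $(x_0,d)$ for every unit vector $d\in T(\Gamma,x_0)$, then there is $\gamma>0$ such that*
$$f(x)\ge f(x_0)+\gamma|x-x_0|^2\quad\text{for all $x\in\Gamma$ near }x_0.$$

**Proof:** Cover the compact set of unit vectors of $T(\Gamma,x_0)$ by finitely many neighborhoods $V$ from Definition 7. For feasible $x\ne x_0$ close enough to $x_0$, the direction $(x-x_0)/|x-x_0|$ belongs to their union. Otherwise, a sequence of such directions would converge to a unit tangent vector outside it.

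Applying (15) to $L$ gives $L(x)\ge L(x_0)+\gamma|x-x_0|^2$ at these points, for some $\gamma>0$. Finally, $f\ge L$ on $\Gamma$ and $f(x_0)=L(x_0)$. □
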